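# A short proof of subsequential global convergence for a nonmonotone affine scaling inexact generalized Newton algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Zhu's global convergence theorem for bound-constrained semismooth equations, which says that the scaled gradient of the merit function tends to zero along a subsequence. We assume bounded iterates, a continuously differentiable merit function, forcing terms bounded away from one, and uniformly conditioned generalized Jacobians. We also make precise two conditions used in the original proof: the bounds do not block vanishing steps, and the new iterate passes the decrease test. Examples show that neither can be dropped. The proof examines one subsequence and needs no induction, telescoping or angle estimate. It also gives convergence of the whole sequence of scaled gradients if the line search is monotone or the inverse Jacobians are bounded. A smooth example shows that this last conclusion, which Zhu states without such a restriction, is false in general.

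*MSC:* 90C30; 65H10; 65K05; 49M37

*Keywords:* Semismooth equation; Inexact Newton method; Nonmonotone line search; Affine scaling; Global convergence

## 1. Introduction

Consider the system

$$H(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\}. \tag{1.1}$$

The box $\Omega$ has nonempty interior and may be unbounded, and $H$ is a locally Lipschitz map from an open set $\mathcal X\supset\Omega$ into $\mathbb R^n$. The associated merit function is $h=\frac12\|H\|^2$.

Inexact Newton methods were analysed locally in [8] and globally in [5,9]. Semismooth versions appear in [4,12,14,15]. Zhu [16] combined inexact generalized Newton steps for (1.1) with the scaling $D_k$ of Coleman and Li [6] and the nonmonotone line search of Grippo, Lampariello and Lucidi [10]. The main global result, [16, Theorem 3.5], is

$$\liminf_{k\to\infty}\|D_k^{-1}\nabla h(x_k)\|=0, \tag{1.2}$$

and [16, Theorem 3.6] asserts under the same hypotheses that

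$$\lim_{k\to\infty}\|D_k^{-1}\nabla h(x_k)\|=0. \tag{1.3}$$

The proof of (1.2) in [16] uses an angle estimate, the monotonicity of the reference values, the backward induction of [10], and several case distinctions. A further argument with two interlaced subsequences is given for (1.3). The backward induction is still used for results about the whole sequence; see [11, Lemma 3.7]. The shortest alternative we know for subsequential results divides the iterations into blocks, selects the largest function value in each block, and telescopes the decrease between these values. It is found in Dai [7] and Birgin, Martínez and Raydan [3], and more recently in [1, Proposition 4.4].

In this paper we take any subsequence along which $h(x_{k+1})$ tends to $\limsup h(x_k)$. Under Assumptions A1–A5 and Conditions (B) and (S) of Section 3, we show that either $H(x_k)\to0$ along the whole sequence or the generalized Jacobians $V_k$ tend to zero along this subsequence. Since $\nabla h(x_k)=V_k^{\mathrm T}H(x_k)$, (1.2) follows at once. So does (1.3), when the search is monotone or the $V_k^{-1}$ are bounded. The argument uses no blocks, telescoping, induction, angle estimate or monotonicity of the reference values. It also does without Zhu's bound on the condition numbers of $D_k$.

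Several ingredients are classical. The idea of examining the iterates just before the largest function values comes from [3,10], and the elementary estimates for an inexact Newton step come from [5]. The use of the last rejected trial step is the standard Armijo argument [2]. Alternatives between convergence to a zero and degeneration of the Jacobian occur in the monotone theory of [9]. Our contribution is the short arrangement of the proof, together with the examples.

The statements in [16] need two qualifications. First, Conditions (B) and (S) make explicit what the proof there uses, and (1.2) is false if either is omitted. Second, we do not prove (1.3) for every nonmonotone search, because it is false in that generality even under (B) and (S).

Section 2 recalls the algorithm and Section 3 contains the proof. Section 4 records the consequences for local convergence, and Section 5 gives the counterexamples.

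*Notations.* Norms are Euclidean and $\operatorname{cond}(V)=\|V\|\|V^{-1}\|$. Clarke's generalized Jacobian $\partial H(x)$ is the convex hull of the limits of $H'(y)$ as $y\to x$ through points of differentiability. We write $H_k=H(x_k)$ and $g_k=\nabla h(x_k)$.

## 2. Algorithm

For $x\in\operatorname{int}\Omega$, let $d_i(x)$ be $u_i-x_i$ if $(\nabla h(x))_i<0$, and $x_i-l_i$ otherwise. If the bound in question is infinite, let $d_i(x)=1$. Put $D_k=\operatorname{diag}(d_i(x_k)^{-1/2})$. We write the algorithm of [16] in terms of the unscaled direction $s_k=D_k^{-1}\widehat s_k$.

**Algorithm.** Fix $x_0\in\operatorname{int}\Omega$, $\beta\in(0,\frac12)$, $\omega,\theta_l\in(0,1)$ and an integer $M\ge0$. For $k=0,1,\dots$, while $g_k\ne0$, perform the following steps.

1. Choose $V_k\in\partial H(x_k)$, $\eta_k\in(0,1)$ and $s_k$ with
$$\|H_k+V_ks_k\|\le\eta_k\|H_k\|. \tag{2.1}$$
2. Set $R_k=\max_{0\le j\le m(k)}h(x_{k-j})$, where $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,M\}$. Let $\lambda_k$ be the first $\lambda\in\{1,\omega,\omega^2,\dots\}$ for which $x_k+\lambda s_k\in\Omega$ and
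$$h(x_k+\lambda s_k)\le R_k+\beta\lambda g_k^{\mathrm T}s_k. \tag{2.2}$$
3. If $x_k+\lambda_ks_k$ is an interior point, set $\theta_k=1$. Otherwise step back, choosing $\theta_k\in(\theta_l,1)$ with $1-\theta_k=O(\|s_k\|)$. Set $\alpha_k=\theta_k\lambda_k$ and $x_{k+1}=x_k+\alpha_ks_k$.

The step length to the boundary is

$$\Lambda_k=\sup\{t\ge0\mid x_k+ts_k\in\Omega\}\in(0,\infty].$$

As in the convergence theorems of [16], we consider runs that generate an infinite sequence.

## 3. Convergence analysis

The following assumptions are all among the hypotheses of [16, Theorem 3.5].

**Assumption A1.** The iterates lie in a compact subset of $\Omega$.

**Assumption A2.** $H$ is locally Lipschitz. (Semismoothness is not needed in this section.)

**Assumption A3.** Each component of $H$ is continuously differentiable on the set where it is nonzero.

**Assumption A4.** The sequences $\{V_k\}$ and $\{D_k^{-1}\}$ are bounded.

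**Assumption A5.** There are constants $\eta<1$ and $\kappa$ such that $\eta_k\le\eta$ and $\operatorname{cond}(V_k)\le\kappa$ for all $k$.

Two conditions concern the boundary.

**Condition (B).** $\Lambda_k$ is bounded away from zero along every subsequence on which $x_{k+1}-x_k\to0$.

**Condition (S).** For all $k$, $\;h(x_{k+1})\le R_k+\beta\alpha_kg_k^{\mathrm T}s_k$.

Condition (B) is the precise form of Zhu's hypothesis that the step to the boundary is "bounded away from zero as $s_k\to0$". It holds if $\inf\Lambda_k>0$, and hence if $\inf\lambda_k>0$. Remark 1 covers the other readings of that phrase.

Condition (S) is just (2.2) whenever $\theta_k=1$. At the remaining iterations it is used without proof in [16], where (3.19) and (3.31) assert it with $\lambda_k$ in place of $\alpha_k$, a stronger inequality.

We first prove the known formula for the gradient [15].

**Lemma 3.1.** *Under A2 and A3, $h$ is continuously differentiable and $\nabla h(x)=V^{\mathrm T}H(x)$ for every $V\in\partial H(x)$.*

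**Proof.** Let $f$ be the $i$th component of $H$. Where $f(x)\ne0$, the gradient of $\frac12f^2$ is $f\nabla f$, and the $i$th row of every $V\in\partial H(x)$ is $\nabla f(x)^{\mathrm T}$. Where $f(x)=0$, we have $f(y)^2=O(\|y-x\|^2)$, so the gradient of $\frac12f^2$ is zero. It is continuous at such points because $\nabla f$ is bounded by a local Lipschitz constant. Now sum over $i$. □

The lemma, (2.1) and the Cauchy–Schwarz inequality give

$$g_k^{\mathrm T}s_k=H_k^{\mathrm T}(H_k+V_ks_k)-\|H_k\|^2\le-(1-\eta)\|H_k\|^2. \tag{3.1}$$

Since $x_k$ is interior and $R_k\ge h(x_k)$, the backtracking in Step 2 therefore terminates. Moreover $\|V_ks_k\|\le2\|H_k\|$ by (2.1), so

$$\|s_k\|\le\frac{2\kappa}{\|V_k\|}\,\|H_k\|. \tag{3.2}$$

**Theorem 3.2.** *Assume A1–A5, (B) and (S). Let $L=\limsup h(x_k)$, and let $K$ be an infinite set of indices along which $h(x_{k+1})\to L$. Then $L=0$, or $V_k\to0$ along $K$.*

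**Proof.** Suppose that neither holds. After shrinking $K$, we may assume that $\|V_k\|$ is bounded away from zero on $K$. By (3.2), $\|s_k\|\le C\|H_k\|$ on $K$ for some constant $C$. The functions $h$ and $\nabla h$ are uniformly continuous on bounded subsets of $\Omega$.

Since $m(k)\le M$, we have $\limsup R_k\le L$. From now on all limits are taken along $K$. By (S) and (3.1),

$$\beta(1-\eta)\,\alpha_k\|H_k\|^2\le R_k-h(x_{k+1}),$$

so $\alpha_k\|H_k\|^2\to0$. As $\alpha_k\le1$, it follows that $\|x_{k+1}-x_k\|^2\le C^2\alpha_k\|H_k\|^2\to0$. Hence $h(x_k)\to L>0$ as well. This forces $\alpha_k\to0$, and so $\lambda_k\to0$.

For large $k\in K$, the step $t_k=\lambda_k/\omega$ was therefore tried and rejected. By (B), $t_k<\Lambda_k$, so it was rejected because (2.2) failed. Since $R_k\ge h(x_k)$ and $s_k$ is bounded on $K$, the mean value theorem gives

$$\beta g_k^{\mathrm T}s_k<\frac{h(x_k+t_ks_k)-h(x_k)}{t_k}=g_k^{\mathrm T}s_k+o(1).$$

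By (3.1), $(1-\beta)(1-\eta)\|H_k\|^2\le o(1)$. This contradicts $h(x_k)\to L>0$. □

Zhu's main theorem is part (i) of the next statement.

**Theorem 3.3.** *Assume A1–A5, (B) and (S).*

(i) *For every $M\ge0$, $\liminf\|D_k^{-1}g_k\|=0$.*

(ii) *If $M=0$, then $\lim\|D_k^{-1}g_k\|=0$.*

(iii) *If $\inf\|V_k\|>0$, then for every $M\ge0$ we have $H_k\to0$ and $\lim\|D_k^{-1}g_k\|=0$.*

**Proof.** We have $\|D_k^{-1}g_k\|\le\|D_k^{-1}\|\,\|V_k\|\,\|H_k\|$, and all three factors are bounded. By Theorem 3.2, one of the last two tends to zero along $K$, which gives (i). If $M=0$, then $h(x_k)$ is nonincreasing and $K$ may be taken to be the set of all indices, which gives (ii). If $\inf\|V_k\|>0$, then $L=0$, which gives (iii). □

Under A5, the condition in (iii) is equivalent to boundedness of $\{V_k^{-1}\}$. Since $\partial H$ has a closed graph, it holds if $0\notin\partial H(\bar x)$ at every accumulation point $\bar x$.

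**Remark 1.** Zhu's boundary hypothesis might be read as including the assumption that $s_k\to0$. Then both (1.2) and (1.3) hold for every $M$, without (B) or (S), because (2.1) gives

$$(1-\eta)\|H_k\|\le\|V_k\|\|s_k\|\to0.$$

It might also be read as an implication that is void when $s_k$ stays away from zero. Under that reading (1.2) is false, by Example 5.2.

**Remark 2.** The proof of Theorem 3.2 is unchanged if a term $o(1)$ is added to the right side of (S). Consequently, in Theorem 3.2 and Theorem 3.3(i), (iii), Condition (S) may be replaced by $\theta_k\to1$. Indeed, in that case

$$x_k+\lambda_ks_k-x_{k+1}=(\theta_k^{-1}-1)(x_{k+1}-x_k)\to0,$$

so (2.2) yields (S) up to $o(1)$. One can also enforce (S) by rejecting trial points on the boundary in Step 2. The proof still applies, since the point $x_k+t_ks_k$ used in it is interior.

## 4. The local convergence

For completeness we show how Theorem 3.3(iii) leads to the usual local rates. The argument is the standard one [8,12,14], and we claim no novelty for it. We use the following estimate [13,14]: if $H$ is semismooth at $x^*$, then

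$$\sup_{V\in\partial H(x)}\|H(x)-H(x^*)-V(x-x^*)\|=o(\|x-x^*\|)\quad\text{as }x\to x^*. \tag{4.1}$$

If $H$ is $p$-order semismooth at $x^*$, where $0<p\le1$, the right side is $O(\|x-x^*\|^{1+p})$.

**Theorem 4.1.** *Assume A1–A5, (B), (S) and $\inf\|V_k\|>0$. Let $H$ be semismooth at an accumulation point $x^*$ of the iterates.*

(i) *We have $H(x^*)=0$ and $x_k\to x^*$.*

(ii) *If also $\eta_k\to0$ and $\Lambda_k\ge1$ for large $k$, then $\lambda_k=1$ for large $k$ and the convergence is q-superlinear.*

(iii) *If, in addition to the hypotheses of (ii), $H$ is $p$-order semismooth at $x^*$ and $\eta_k=O(\|H_k\|^p)$, then the q-order is at least $1+p$.*

**Proof.** By Theorem 3.3(iii), $H_k\to0$, so $H(x^*)=0$. Let $c=\sup\|V_k^{-1}\|$, $e_k=x_k-x^*$ and $q_k=H_k-V_ke_k$. By (4.1) there is $\delta>0$ such that $\|e_k\|\le\delta$ implies $\|q_k\|\le\|e_k\|/(2c)$. For such $k$,

$$\|e_k\|\le2c\|H_k\|,\qquad\|e_{k+1}\|\le\|e_k\|+\|s_k\|\le4c\|H_k\|.$$

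Since $\|e_k\|\le\delta$ infinitely often and $H_k\to0$, these bounds hold for all large $k$. This proves (i).

We also have $\|H_k\|=O(\|e_k\|)$ and

$$\|e_k+s_k\|=\|V_k^{-1}(H_k+V_ks_k-q_k)\|\le c(\eta_k\|H_k\|+\|q_k\|). \tag{4.2}$$

Under the hypotheses of (ii), the right side is $o(\|e_k\|)$, so $h(x_k+s_k)=o(\|H_k\|^2)$. On the other hand,

$$R_k+\beta g_k^{\mathrm T}s_k\ge\left(\tfrac12-\beta(1+\eta_k)\right)\|H_k\|^2.$$

As $\beta<\frac12$ and the unit step is feasible, $\lambda_k=1$ for large $k$. Then

$$e_{k+1}=e_k+s_k-(1-\theta_k)s_k=e_k+s_k+O(\|e_k\|^2),$$

and (4.2) gives the rates in (ii) and (iii). □

## 5. Examples

In each example $H$ is smooth and the level set $\{x\in\Omega\mid h(x)\le h(x_0)\}$ is compact and contains the iterates. Assumptions A1–A5 hold, and $\operatorname{cond}(D_k)=1$.

**Example 5.1** (*the full limit (1.3) can fail for every $M\ge1$*). Let $\Omega=[-1,3]$, $\beta=\frac14$ and $m(k)=\min\{k,M\}$. For $j\ge0$ put $a_j=1+2^{-j}$ and $b_j=4^{-j-1}$.

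Choose a smooth function $\psi$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Choose smooth functions $\varphi_j$ that equal $1$ near $b_j$ and are supported in the disjoint intervals $(b_j/2,2b_j)$. Define

$$H(x)=x\psi(x)+\sum_{j\ge0}c_j(x-a_{j+1})\varphi_j(x),$$

where $0<c_j\le2^{-j-2}$ is so small that the $j$th summand has $C^j$ norm at most $2^{-j}$. Then $H\in C^\infty(\mathbb R)$ and $h(b_j)\le2c_j^2\le2^{-j-3}$.

We check that $a_0,b_0,a_1,b_1,\dots$ is a run of the algorithm with unit steps.

- At $a_j$, the direction $b_j-a_j$ leaves the residual $b_j\le\frac14H(a_j)$, so (2.1) holds. For $\lambda=1$, the right side of (2.2) is at least $\frac12a_j^2-\frac14a_j^2\ge\frac14\ge h(b_j)$.
- At $b_j$, the exact Newton direction is $a_{j+1}-b_j$. For $\lambda=1$, the right side of (2.2) is at least $h(a_j)-\frac12h(b_j)$. This exceeds $h(a_{j+1})$, because $h(a_j)-h(a_{j+1})\ge2^{-j-1}$.

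Thus $\lambda_k=\theta_k=1$ and $\Lambda_k>1$ for all $k$, so (B) and (S) hold. Nevertheless,

$$|D_{2j}^{-1}g_{2j}|=a_j\sqrt{a_j+1}\to\sqrt2 .$$

This disproves [16, Theorem 3.6], unless $s_k\to0$ is assumed as in Remark 1. The same holds for [16, Corollary 3.7], since the accumulation point $1$ is interior and has $H'(1)=1$, but $H(1)\ne0$.

**Example 5.2** (*Condition (B) cannot be dropped*). Let $\Omega=[0,\infty)\times\mathbb R$, $H(y,z)=(y+z+1,\,z)$, $M=0$ and $\omega=\frac12$. Use exact Newton directions. At the point $x(t)=(t-1,-2t)$ with $t>1$,

$$H=(-t,-2t),\qquad s=(-t,2t),\qquad \nabla h=(-t,-3t),\qquad D=I.$$

We have $x(t)+\lambda s=x((1-\lambda)t)$, and (2.2) holds for every feasible $\lambda\in(0,1]$.

Start at $x(\sqrt2)$. The iterates are $x(t_k)$, where $t_k\ge1$ is a rational multiple of $\sqrt2$. No accepted point lies on the boundary, so $\theta_k=1$ and (S) holds. But $\|s_k\|\ge\sqrt5$ and $\|D_k^{-1}g_k\|\ge\sqrt{10}$ for all $k$, so (1.2) fails.

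**Example 5.3** (*Condition (S) cannot be dropped*). Let $\Omega=[-2,2]$, $H(x)=4x-x^3$, $M=0$, $\theta_l=\frac12$ and $x_0=1$. The Newton direction $s_0=-3$ reaches the boundary point $-2$. This is a zero of $H$ and passes (2.2).

Stepping back with $\theta_0=\frac23$ gives $x_1=-1$. By symmetry, $x_k=(-1)^k$ is a run of the algorithm, with $\lambda_k=\Lambda_k=1$ and $1-\theta_k=|s_k|/9$. Condition (B) holds, but $|D_k^{-1}g_k|=3\sqrt3$ for all $k$.

**Concluding remark.** Under A1–A5, (B) and (S), the global behaviour of the algorithm is governed by the single alternative in Theorem 3.2. It yields Zhu's subsequential convergence theorem for every memory length. It also shows that the full limit can fail only if the search is nonmonotone and the generalized Jacobians tend to zero along a subsequence, as they do in Example 5.1.

## References

[1] F.J. Aragón-Artacho, R. Campoy, P. Pérez-Aros, D. Torregrosa-Belén, Nonmonotone subgradient methods based on a local descent lemma, arXiv:2510.19341, 2025.

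[2] D.P. Bertsekas, Nonlinear Programming, second ed., Athena Scientific, Belmont, MA, 1999.

[3] E.G. Birgin, J.M. Martínez, M. Raydan, Inexact spectral projected gradient methods on convex sets, IMA J. Numer. Anal. 23 (2003) 539–559.

[4] S. Bonettini, F. Tinti, A nonmonotone semismooth inexact Newton method, Optim. Methods Softw. 22 (2007) 637–657.

[5] P.N. Brown, Y. Saad, Convergence theory of nonlinear Newton–Krylov algorithms, SIAM J. Optim. 4 (1994) 297–330.

[6] T.F. Coleman, Y. Li, An interior trust region approach for nonlinear minimization subject to bounds, SIAM J. Optim. 6 (1996) 418–445.

[7] Y.-H. Dai, On the nonmonotone line search, J. Optim. Theory Appl. 112 (2002) 315–330.

[8] R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. 19 (1982) 400–408.

[9] S.C. Eisenstat, H.F. Walker, Globally convergent inexact Newton methods, SIAM J. Optim. 4 (1994) 393–422.

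[10] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[11] P. Liu, B. Mordukhovich, H. Shen, Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization, arXiv:2612.26320, 2026.

[12] J.M. Martínez, L. Qi, Inexact Newton methods for solving nonsmooth equations, J. Comput. Appl. Math. 60 (1995) 127–145.

[13] J.S. Pang, L. Qi, Nonsmooth equations: motivation and algorithms, SIAM J. Optim. 3 (1993) 443–465.

[14] L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Programming 58 (1993) 353–367.

[15] M. Ulbrich, Nonmonotone trust-region methods for bound-constrained semismooth equations with applications to nonlinear mixed complementarity problems, SIAM J. Optim. 11 (2001) 889–917.

[16] D. Zhu, Affine scaling inexact generalized Newton algorithm with interior backtracking technique for solving bound-constrained semismooth equations, J. Comput. Appl. Math. 187 (2006) 227–252.
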